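# Stabilization of generic 2D discrete systems by periodically switched static state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact stabilizability criteria for 2D Roesser systems rely on dynamic compensators, whereas most design methods use static gains. This paper shows that for generic plants (all plants outside a proper algebraic set), a static gain that switches periodically with $i+j$ closes the gap. With at least two inputs, such a gain makes a generic plant deadbeat. Constant state delays are allowed if the delayed states are fed back. With one input and no delays, such gains approach the best decay rate attainable by any quarter-plane causal controller, and this rate is given explicitly. Dwell time results follow for systems that switch among generic plants asynchronously with the controller. An example gives an open set of single-input plants that are stabilized by a gain of period four but by no constant gain.

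## 1. Introduction

Two-dimensional (2D) systems describe signals that propagate in two directions, as in image processing and repetitive processes. The Roesser model [1] is one of their standard descriptions. Bisiacco, Fornasini and Marchesini [2,3] characterized stabilizability and deadbeat control of 2D systems by rank conditions of Hautus type. Their controllers are dynamic even when the local state is measured.

Most later work, with or without state delays, seeks a constant gain through matrix inequalities; see for example [4,5]. Constant gains are strictly weaker than dynamic compensators, as Section 4 illustrates, so no refinement of these inequalities can reach the rank condition.

For 1D systems, time variation is known to strengthen static output feedback [6–8], a theme of Brockett's problem [9]. Memory can also be removed from state feedback for 1D switched systems if nonlinear laws are allowed [10]. These results concern finite-dimensional states. In a 2D system, one finite gain matrix acts simultaneously on infinitely many sites.

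Switched 2D systems were studied in [11]. Huang and Xiang [12] considered delayed Roesser systems under a static gain that switches with $i+j$ and lags behind the plant, as in the 1D theory of asynchronous switching [13]. Their sufficient conditions require, among other things, a large enough ratio of matched to mismatched time. Their setting raises a basic question: what can a static gain achieve if it switches along the lines $i+j=\text{const}$ on its own schedule? To my knowledge, this has not been answered even for a single subsystem.

This paper answers the question for generic plants. With two or more inputs, the state can be annihilated in finite time; if there are delays, the delayed states are fed back (Theorem 1). With one input and no delays, the limit imposed on all quarter-plane causal controllers can be approached (Theorem 2). The outer strategy of annihilating one direction at a time comes from 1D deadbeat control, in particular [8]. Viewing a strip of a 2D system as a 1D system is also a known device [14]. The main new step is to compress a state of arbitrary spatial width, up to a scalar polynomial factor, to a few sites.

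Section 2 formulates the problem, Section 3 contains the results and proofs, Section 4 gives the example, and Section 5 concludes.

**Notations:** The superscript $T$ denotes transposition without conjugation. The superscripts $h$ and $v$ select the horizontal and vertical parts of a vector. The site $(i,j)$ lies in *column* $i$, in *row* $j$, and on *front* $t=i+j$. The symbol $\wedge$ denotes the exterior product.

## 2. Problem formulation and preliminaries

Consider the real system

$$\begin{bmatrix}x^h(i+1,j)\\x^v(i,j+1)\end{bmatrix}=Ax(i,j)+A_d\begin{bmatrix}x^h(i-d_h,j)\\x^v(i,j-d_v)\end{bmatrix}+Bu(i,j),\tag{1}$$

where $x=(x^h,x^v)$, both parts have positive dimension, and $u\in\mathbb R^m$. Stack $x^h(i,j),\dots,x^h(i-d_h,j)$, and likewise $x^v(i,j),\dots,x^v(i,j-d_v)$. This gives a Roesser model without delays. Unless (1) is named, $x$, $A$ and $B$ refer to this augmented model. Its diagonal blocks $A_{11},A_{22}$ have sizes $n_1,n_2$, and $n=n_1+n_2$.

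The controller is

$$u(i,j)=K_{i+j}\,x(i,j),\qquad K_{t+T}=K_t\in\mathbb R^{m\times n}.\tag{2}$$

Initial states are finitely supported on a front. The finitely supported boundary conditions of [12] reduce to this case after finitely many fronts. After a translation, front $t$ is described by the polynomial vector $x_t(z)=\sum_i x(i,t-i)z^i$, called a *signal*. With $u_t$ defined in the same way,

$$x_{t+1}=D(z)(Ax_t+Bu_t),\qquad D(z)=\operatorname{diag}(zI_{n_1},I_{n_2}).\tag{3}$$

The norm $\|x_t\|$ is the Euclidean norm of all coefficients. To *steer* a signal means to apply finitely many matrices $D(z)(A+BK_t)$ to it.

**Definition 1** The closed loop has *rate* $\rho$ if there is a constant $C$ such that $\|x_t\|\le C\rho^{t-s}\|x_s\|$ for all $t\ge s$ and all $x_s$. It is *exponentially stable* if it has a rate below 1.

**Definition 2** A pair $(\alpha,\beta)\in\mathbb C^2$ is a *fixed mode* of $(A,B)$ if some $\omega\ne0$ satisfies

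$$\omega^TB=0,\qquad \omega^TA=\omega^T\operatorname{diag}(\alpha I_{n_1},\beta I_{n_2}).\tag{4}$$

**Definition 3** With dimensions and delays fixed, a property is *generic* if it holds for all system matrices outside the zero set of a nonzero polynomial.

**Remark 1** Suppose that on each front of a trajectory, the state and input vanish outside a set of sites whose states are linearly independent. Then some gain maps these states to their inputs, so the trajectory can be produced by steering.

**Lemma 1** [15] (i) A subset of $\mathbb C^p$ defined by a first-order formula in polynomial equations is constructible. If it has an interior point, its complement lies in a proper algebraic set.

(ii) A subset of $\mathbb R^p$ defined by a first-order formula in polynomial inequalities is semialgebraic. If its closure has an interior point, so does the set.

## 3. Main results

### 3.1. Stability analysis

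We first bound the attainable rate. We then construct the trajectories that the controller will follow.

For a fixed mode with $\alpha\beta\ne0$, put

$$\zeta=\beta/\alpha,\qquad\lambda=(\alpha\omega^h,\beta\omega^v),\qquad c(x)=\lambda^Tx(\zeta).$$

Since $\lambda^TD(\zeta)=\beta\omega^T$, every input gives

$$c(x_{t+1})=\beta c(x_t).\tag{5}$$

The local form of this identity is the conservation law

$$F^h(i+1,j)+F^v(i,j+1)=F^h(i,j)+F^v(i,j),\tag{6}$$

where $F^h=\alpha^{1-i}\beta^{-j}(\omega^h)^Tx^h$ and $F^v=\alpha^{-i}\beta^{1-j}(\omega^v)^Tx^v$. The total *flux* through front $t$ is $\beta^{-t}c(x_t)$.

Call a controller *quarter-plane causal* if, for an initial state supported at $(0,0)$, it acts only at sites with $i,j\ge0$. This includes all Roesser-type dynamic compensators started at rest, linear or not.

**Lemma 2** If $(\alpha,\beta)$ is a fixed mode with $\alpha\beta\ne0$, no quarter-plane causal controller achieves a rate below $\min(|\alpha|,|\beta|)$.

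**Proof** Take a constant signal $x_0$ with $c(x_0)\ne0$. Then $x_t$ is a polynomial of degree at most $t$, and (5) gives

$$|\beta|^t|c(x_0)|\le\|\lambda\|\sqrt{t+1}\,\max(1,|\zeta|)^t\|x_t\|.\qquad\square$$

Exchanging $i$ and $j$ preserves (2), so we assume $n_1\le n_2$. We also assume $n_2\ge2$; the case $n_1=n_2=1$ is treated separately in the theorems. Put $N=n_1n_2$. Through Lemma 8, only the first column $b$ of $B$ is used for control, and fixed modes are those of $(A,b)$.

A signal of degree at most $d$ is *$d$-confined* if some inputs of degree at most $d$ keep its degree at most $d$ for $n_1$ steps.

**Lemma 3** Let $(A_{11},b^h)$ be controllable.

(i) Every signal of degree at most $d-n_1+1$ is $d$-confined.

(ii) If $x$ is $d$-confined, the coefficients of $z^{d-n_1+1},\dots,z^d$ in the first input are uniquely determined. These *forced inputs* are linear in $x$ and vanish at powers above $\deg x$. Every input of degree at most $d$ with these coefficients leads to a $d$-confined signal.

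**Proof** Confinement means that $x^h(d+1,j)=0$ in the $n_1$ rows that meet the front in columns $d-r+1$, $1\le r\le n_1$. In such a row,

$$x^h(d+1,j)=\sum_{l<r}A_{11}^lb^h\,u(d-l,j)+(\text{a linear function of its front state and the lower rows}).$$

The equation $x^h(d+1,j)=0$ has at most one solution for the inputs, and exactly one if $r=n_1$. Solve it row by row from below. The row that enters on the next front has $r=n_1$, so its state may be arbitrary. $\square$

Three kinds of trajectories will be used.

**Pulse.** Let $Z=\operatorname{diag}(z_1I_{n_1},z_2I_{n_2})$. By Cramer's rule,

$$\operatorname{adj}(I-ZA)Zb=\sum_{r=0}^{n_1}\sum_{l=0}^{n_2}\xi_{r,l}z_1^rz_2^l.$$

The states $\xi_{r,l}$, with the coefficients of $\det(I-ZA)$ as inputs, form a finitely supported trajectory, the *pulse*. Its fronts are denoted $\pi_a(z)$. They satisfy $\pi_0=\pi_{n+1}=0$ and $\pi_1=D(z)b$.

For $r,l\ge1$ we have $\xi_{r,0}=(h_r,0)$ and $\xi_{0,l}=(0,v_l)$. If $(A_{11},b^h)$ and $(A_{22},b^v)$ are controllable, the $h_r$ and the $v_l$ are bases, since they are triangular combinations of the Krylov vectors. Put

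$$W^+=\operatorname{span}\{\xi_{0,1},\xi_{1,0},\dots,\xi_{n_1,0}\},\qquad W^-=\operatorname{span}\{\xi_{0,n_2},\dots,\xi_{n_1,n_2}\}.$$

**Carriers.** For real numbers $s_0=1,s_1,s_2,\dots$, a *carrier* is the sum over $l$ of $s_l$ times the pulse shifted up by $l$ rows. With $s_l=0$ for $l<0$, its fronts are

$$w_t(z)=\sum_{r=0}^{n_1}w_{t,r}z^r,\qquad w_{t,r}=\sum_l s_{t-r-l}\,\xi_{r,l}.\tag{7}$$

They involve only $s_0,\dots,s_{t-1}$. Write $W_t=\operatorname{span}_r w_{t,r}$.

**Lanes.** A *vertical lane* is a trajectory supported in columns $1,\dots,n_1$. Let $(A_{11},b^h)$ be controllable. Then the vector $(x^v(i,j))_{1\le i\le n_1}\in\mathbb R^N$ can be prescribed in one row. It determines that row and all higher rows, because $x^h(1,j)=x^h(n_1+1,j)=0$ fixes the inputs. *Horizontal lanes* occupy $n_2$ consecutive rows and are defined symmetrically.

**Definition 4** The pair $(A,b)$ is *regular* if the following hold.

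- **(R1)** $(A_{11},b^h)$ and $(A_{22},b^v)$ are controllable, and so is $(D(z)A,D(z)b)$ for some $z$.
- **(R2)** There are exactly $N$ fixed modes $(\alpha_k,\beta_k)$. Each $\omega_k$ is unique up to scale, and $\alpha_k\beta_k\ne0$. The $N$ vectors $(\alpha_k^{-i}\omega_k^v)_{1\le i\le n_1}$ are independent, and so are the $N$ vectors $(\beta_k^{-j}\omega_k^h)_{1\le j\le n_2}$.
- **(R3)** $\dim W^-=n_1+1$ and $\xi^v_{n_1,n_2}\ne0$. None of $\pi_1,\dots,\pi_n$ takes all its values in $W^+\cap W^-$.

Choose conjugate $\omega_k$ for conjugate modes. Then $c(x)=(c_k(x))_k$ lies in the space $\mathcal M\subset\mathbb C^N$ of conjugate-symmetric vectors, which has real dimension $N$.

By (6) and (R2), each $\mu\in\mathcal M$ is the flux of exactly one vertical lane, defined in all rows. Its size on front $t\ge0$ is $O(\max_{\mu_k\ne0}|\beta_k|^t)$. The same holds for horizontal lanes in given rows, with $\alpha_k$ in place of $\beta_k$.

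**Lemma 4** (i) For a generic system (1) with $m\ge2$, the augmented pair $(A,b)$ is regular, and the second column $b'$ of $B$ satisfies $\omega_k^Tb'\ne0$ for all $k$.

(ii) A generic pair $(A,b)$ without delays is regular, has distinct $\zeta_k$, and has the following property.

- **(R4)** The $n_1$ states on a front of some vertical lane and the $n_2$ states on a front of some horizontal lane form a basis. The last $n_1-1$ of the former have independent horizontal parts.

**Proof** Consider first a decoupled pair: $A_{12}=A_{21}=0$, and both diagonal blocks are controllable with simple nonzero eigenvalues. Then (R1) holds.

By controllability, both parts of any $\omega$ in (4) are nonzero. Hence the fixed modes are the $N$ pairs of eigenvalues, and (R2) follows from Vandermonde's determinant. Linearizing (4) at such a solution gives $\delta\alpha=\delta\beta=0$ and $\delta\omega\in\mathbb C\omega$. So each solution persists, locally uniquely, under perturbation.

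No further solutions arrive from infinity. Indeed, if $\|\omega\|=1$ and $\alpha\to\infty$, then $\omega^h\to0$. A limit of $\omega^v$ would then be a left eigenvector of $A_{22}$ that annihilates $b^v$. The case $\beta\to\infty$ is symmetric.

Let $p_r$ and $q_l$ be the coefficients of $\det(I-z_1A_{11})$ and $\det(I-z_2A_{22})$. Then $\xi_{r,l}=(q_lh_r,p_rv_l)$, with $h_0=0$, $v_0=0$ and $p_{n_1}q_{n_2}\ne0$. Therefore

$$W^+=\mathbb R^{n_1}\oplus\mathbb Rv_1,\qquad W^-=\mathbb R^{n_1}\oplus\mathbb Rv_{n_2}.$$

Their intersection is the horizontal space. Each $\pi_a$, $1\le a\le n$, has a nonzero vertical part in column $0$ or column $n_1$, because $n_1\le n_2$. Thus (R3) holds, and all nearby complex pairs are regular.

For (i), take in (1) $A=0$, $A_d$ diagonal with distinct positive entries, $b=(1,\dots,1)^T$ and $b'=(b^h,0)$. The augmented pair is decoupled as above, and $\omega_k^Tb'\ne0$. Apply Lemma 1(i) in the space of matrices of (1). Regularity and distinctness in (ii) follow in the same way from a decoupled pair with distinct eigenvalue ratios.

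Lanes depend rationally on the plant and on the prescribed row or column. So (R4) needs only one example with controllable diagonal blocks. Let $e_r$ and $e'_r$ be the horizontal and vertical unit vectors, taken as zero for indices out of range. Set $b=e_1+e_2+e'_1+e'_2$ and

$$Ae_1=e_1+e'_2,\quad Ae'_1=e'_1+e_2,\quad Ae_r=e_{r+1},\quad Ae'_r=e'_{r+1}\quad(r\ge2).$$

With zero input, there are stationary lanes with states $e'_1,e_2,\dots,e_{n_1}$ and $e_1,e'_2,\dots,e'_{n_2}$. $\square$

From now on $(A,b)$ is regular. Let $\mathbb F\subset\mathbb R$ be a finitely generated field containing its entries. A carrier is *free* if $s_1,s_2,\dots$ are algebraically independent over $\mathbb F$.

**Lemma 5** A free carrier has the following properties.

(i) For $t\ge1$, the vector $w_{t,0}$ is vertical and nonzero, and the horizontal parts of $w_{t,1},\dots,w_{t,\min(t,n_1)}$ are independent.

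(ii) For $t\ge n$, we have $w^v_{t,n_1}\ne0$ and $W_t\cap\mathbb F^n\subset W^+\cap W^-$.

(iii) Truncate the carrier by setting $s_l=0$ for $l\ge t_0$, where $t_0\ge n$. On each front $t\ge t_0$, its states in columns $0,\dots,n_1$ and rows below $t_0+n_2$ are independent.

**Proof** The relevant exterior products are homogeneous polynomials in the $s_l$ over $\mathbb F$. So it suffices to regard all $s_l$ as indeterminates. Give $s_l$ weight $l$.

The terms of highest weight in (7) are $s_{t-1}\xi_{0,1}$ for $r=0$ and $s_{t-r}\xi_{r,0}$ for $r\ge1$. This proves (i). For $t\ge n$, the terms of lowest weight are $s_{t-r-n_2}\xi_{r,n_2}$. With (R3), this proves (iii) and the first claim of (ii).

Finally, let $\eta\in\mathbb F^n$ satisfy $\eta\wedge w_{t,0}\wedge\dots\wedge w_{t,n_1}=0$. The terms of highest and lowest weight give $\eta\in W^+$ and $\eta\in W^-$. $\square$

### 3.2. Controller design

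A signal is *primitive* if its components have no common complex zero. Its *rank* is the dimension of the span of its coefficients, or equivalently of its values. Multiplication by a nonzero scalar polynomial preserves rank. The *excess* of a primitive signal is

$$\deg x+1-\operatorname{rank}x\ge0.$$

A real scalar polynomial is *neutral* if it vanishes at no $\zeta_k$. Write $x\rightsquigarrow y$ if $x$ can be steered to $gy$ with $g$ neutral. Steering commutes with scalar polynomials, so this relation is transitive. By (5), it preserves the vanishing or nonvanishing of each $c_k$.

Let $\mathcal Z$ be the set of real $z\notin\{0,\zeta_1,\dots,\zeta_N\}$ such that $(D(z)A,D(z)b)$ is controllable and $\pi_a(z)\notin W^+\cap W^-$ for $1\le a\le n$. It contains all but finitely many real numbers.

The next lemma is the main step. High gain brings the signal close to a scalar multiple of a carrier. The approximate common zeros are then made exact, one at a time.

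**Lemma 6** Let $x$ be primitive, and let $\ell$ be a real row vector such that $\varphi=\ell x$ is nonzero and has degree $\deg x$. Let $\psi$ be a product of real linear factors, possibly empty. Suppose that $f=\varphi\psi$ is neutral and $f(0)\ne0$. Let $f=f_0f_1$ be a real factorization in which the roots of $f_1$ lie in $\mathcal Z$ and are simple roots of $f$.

(i) If $\deg f_0>0$, then $x\rightsquigarrow y$ for some primitive $y$ of excess less than $\deg f_0$.

(ii) If $f_0=1$, there are a free carrier, a time $t_0\ge n$, and $n_1$-confined signals $y_\nu\to w_{t_0}$ with the following property. The signal $x$ can be steered to a nonzero constant multiple of $g_\nu y_\nu$, where $g_\nu\to f$ and $\deg g_\nu=\deg f$. The number of steps depends only on $\deg\varphi$ and $\deg\psi$.

**Proof** Include the roots of $f_1$ in $\mathbb F$. The parameters $s_t$ are chosen successively. Freeness excludes only countably many values of each, so finitely many more may be excluded. We pass to subsequences in $\nu$ without changing notation.

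*Step 1: high gain.* Apply the gain $\nu\ell$ and divide the result by $\nu$. As $\nu\to\infty$, it tends to $\varphi D(z)b$. Every linear factor of $\psi$ has the form $\ell'D(z)b$, because $b^h,b^v\ne0$. Apply the corresponding gains $\nu\ell'$ in turn, again dividing by $\nu$. The resulting signals satisfy

$$x_\nu\to fw_1,\qquad\deg x_\nu\le\deg f+1.$$

*Step 2: following the carrier.* Put $d=\deg f+n_1$. We maintain the following statement, which holds at $t=1$ by Lemma 3(i):

$$x_\nu\text{ is }d\text{-confined},\qquad\deg x_\nu\le\deg f+t,\qquad x_\nu\to fw_t.\tag{8}$$

Choose $s_t$. By Lemma 5(i), some gain $K$ maps the states on front $t$ of the carrier to their inputs.

The coefficients of $fw_t$ at $z^{\deg f+r}$, $1\le r\le\min(t,n_1)$, are triangular combinations of the corresponding $w_{t,r}$, so they are independent. The gain $K$ gives them their forced inputs, because $f$ times the carrier is a trajectory of degree at most $d$. Hence there are gains $K_\nu\to K$ that give $x_\nu$ its forced inputs. Applying them yields (8) at time $t+1$.

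There is room for one more constraint. If real vectors $\eta_\nu$ tend to $\eta\notin W_t$ and real numbers $a_\nu$ tend to $a$, we may also require

$$K\eta=a,\qquad K_\nu\eta_\nu=a_\nu.\tag{9}$$

*Step 3: separating one value from the carrier.* Let $t\ge n$, and let $z_0$ be a root of $f$. Spans are complexified if necessary. By Lemma 5(i), $w_t(z_0)\ne0$. Choose a row vector $\ell_0$ with $\ell_0w_t(z_0)=1$, real if $z_0$ is real. By Hurwitz's theorem, $\ell_0x_\nu$ has zeros $z_\nu\to z_0$. They are real if $z_0$ is real and simple.

Along a subsequence, either $x_\nu(z_\nu)=0$ for all $\nu$, or

$$\eta_\nu=x_\nu(z_\nu)/\|x_\nu(z_\nu)\|\to\eta.$$

In the second case $\eta\ne0$ and $\ell_0\eta=0$, so $\eta$ is not a multiple of $w_t(z_0)$. Propagate $\eta_\nu$ by $D(z_\nu)(A+bK_\nu)$. It remains a fixed nonzero multiple of the value of the signal at $z_\nu$, and its limit evolves by $\eta^+=D(z_0)(A+bK)\eta$.

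We claim that this limit can be brought outside the span of the carrier within $n_1$ steps. Suppose that $\eta=\sum_ra_rw_{t,r}$, and put $\delta_r=a_r-z_0a_{r-1}$ for $1\le r\le n_1$. Then $\delta\ne0$. With $w_{t+1,n_1+1}=0$, we have

$$(A+bK)w_{t,r}=(w^h_{t+1,r+1},\,w^v_{t+1,r}).$$

Consequently,

$$\eta^+=a_0w_{t+1,0}+\sum_{r\ge1}z_0a_{r-1}w_{t+1,r}+(0,v),\qquad v=\sum_{r\ge1}\delta_rw^v_{t+1,r}.\tag{10}$$

The vector $v$ does not depend on $s_t$. There are two cases.

- Suppose $v\ne0$. By Lemma 5(i), $\eta^+\in W_{t+1}$ requires $v$ to be parallel to $w^v_{t+1,0}=s_tv_1+s_{t-1}v_2+\cdots$. Since $n_2\ge2$ and $s_{t-1}\ne0$, this happens for at most one $s_t$. We exclude that value.
- Suppose $v=0$. By (10), $\delta$ is replaced by $(0,z_0\delta_1,\dots,z_0\delta_{n_1-1})$. Since $z_0\ne0$, its first nonzero entry moves one place to the right.

The second case cannot occur when the first nonzero entry is in place $n_1$, by Lemma 5(ii). This proves the claim.

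*Step 4: making a zero exact.* Let $z_0$ be a root of $f_1$, and suppose that Step 3 ends with $\eta\notin W_t$. Fix $s_t,\dots,s_{t+n}$. Choose a trajectory $\eta(0)=\eta,\dots,\eta(n+1)=0$ of the controllable pair $(D(z_0)A,D(z_0)b)$.

The values $\pi_a(z_0)$ form a trajectory of the same pair from $0$ to $0$. By Lemma 5(ii), $\pi_a(z_0)\notin W_{t+a}$ for $1\le a\le n$. After adding a suitable multiple of this trajectory, we have $\eta(a)\notin W_{t+a}$ for $0\le a\le n$.

By controllability, $\eta(\cdot)$ is a limit, together with its inputs, of trajectories from $\eta_\nu$ to $0$ at the points $z_\nu$. Follow these by means of (9). The signal then vanishes at $z_\nu$, and this zero persists under all later gains.

*Step 5: conclusion.* Treat all roots of $f_1$ in turn. Then $x_\nu=g_\nu y_\nu$, where

$$g_\nu\to f_1,\qquad\deg g_\nu=\deg f_1,\qquad y_\nu\to f_0w_t,\qquad\deg y_\nu\le\deg f_0+n_1.$$

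For (ii), continue Step 2 until $t_0=n+(n+n_1+1)\deg f$. The signals $y_\nu$ are $n_1$-confined, because Step 2 could be continued for $n_1$ further steps.

For (i), apply Step 3 to a root of $f_0$. For large $\nu$, the rank of $y_\nu$ is at least $n_1+1$ by (8). Step 3 shows that either $y_\nu$ has a zero, or its rank becomes at least $n_1+2$. In both cases its primitive part has excess at most $\deg f_0-1$. The factor removed from $x_\nu$ is neutral, since $x_\nu(\zeta_k)\to f(\zeta_k)w_t(\zeta_k)\ne0$. $\square$

**Lemma 7** If $x(\zeta_k)\ne0$ for all $k$, then $x\rightsquigarrow\bar x$, where $\bar x$ is primitive and some nonzero $\varphi=\ell\bar x$ of degree $\deg\bar x$ has only simple roots, all in $\mathcal Z$.

**Proof** We may assume that $x$ is primitive. Let $r$ be its rank and $U$ the span of its coefficients. If $r=1$, then $x$ is constant and there is nothing to prove.

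Let $r\ge2$. For every nonzero $a$ in the complexification of $U$, the polynomial

$$a\wedge x(z_1)\wedge\dots\wedge x(z_{r-1})$$

is nonzero, because the values of $x$ span $U$. The same holds with the derivative $x'(z_l)$ in place of $a$, because $x\wedge x'\not\equiv0$. Choose $z_1,\dots,z_{r-1}\in\mathcal Z$ at which these products are nonzero when $a$ is $x(0)$, the leading coefficient of $x$, any $x(\zeta_k)$, or any $x'(z_l)$.

Take $\ell$ vanishing on all $x(z_l)$ but not on $U$. Then $\varphi=\ell x$ is neutral, has degree $\deg x$, is nonzero at $0$, and has the $z_l$ as simple roots. The remaining factor $f_0=\varphi/\prod_l(z-z_l)$ has degree equal to the excess of $x$. If this is zero, we are done. Otherwise Lemma 6(i) lowers the excess, and we repeat. $\square$

For an $n_1$-confined signal $y$ placed on front $0$, define a continuation $E(y)$ as follows. In column $0$, use the unique $n_2$ inputs that give $x^v(0,n_2)=0$, and zero inputs afterwards. In columns $1,\dots,n_1$, use the forced inputs.

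Then $E(y)$ is linear in $y$. In rows $j\ge n_2$, it is the vertical lane of flux $c(y)$. By uniqueness, $E(w_{t_0})$ is the truncated carrier of Lemma 5(iii), shifted down by $t_0$ rows.

**Lemma 8** If $c(x)=0$ and $x(\zeta_k)\ne0$ for all $k$, then $x$ can be steered to zero.

**Proof** Lemmas 7 and 6(ii) give $x\rightsquigarrow y$, with $y$ $n_1$-confined and arbitrarily close to $w_{t_0}$. Since $c(y)=0$, the trajectory $E(y)$ vanishes in rows $j\ge n_2$. Its remaining states lie on finitely many fronts. They are independent on each front, by Lemma 5(iii) and continuity. Apply Remark 1. $\square$

**Theorem 1** Fix the state dimensions, the delays $d_h,d_v\ge0$, and $m\ge2$. For a generic system (1), there is a controller (2), acting on the augmented local state, such that

$$D(z)(A+BK_{T-1})\cdots D(z)(A+BK_0)\equiv0.$$

Every closed-loop trajectory therefore vanishes within $2T$ fronts.

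**Proof** If $n_1=n_2=1$, then $B$ generically has rank 2, and one gain gives $A+BK=0$. Otherwise assume the conclusions of Lemma 4(i).

It suffices to steer an arbitrary primitive signal $x$ to zero. We can then annihilate the columns of the transition matrix one after another. By Lemma 8, it remains to cancel $c(x)$ with the second input while keeping all $x(\zeta_k)$ nonzero.

Choose a real row $\ell_0$ such that $\varphi=\ell_0x$ is neutral. Choose a real row $\ell$ such that, for $\gamma(z)=\ell D(z)b$, the numbers

$$\gamma(\zeta_k)/\beta_k=\ell^hb^h/\alpha_k+\ell^vb^v/\beta_k$$

are distinct and nonzero. Put $\ell_t=\ell$ for $t\ge1$. For $0\le t<N$, starting from $x_0=x$, use $\nu\ell_tx_t$ as the first input and $\nu^{-t}\varepsilon_t\ell_tx_t$ as the second.

The signals $y_t=\nu^{-t}x_t$ are polynomial in $(1/\nu,\varepsilon)$, and

$$\beta_k^{-N}c_k(x_N)=c_k(x)+(\omega_k^Tb')\sum_{t<N}\varepsilon_t\beta_k^{-t}\ell_ty_t(\zeta_k).\tag{11}$$

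At $1/\nu=0$ we have $\ell_ty_t=\varphi\gamma^t$. By Vandermonde's determinant, the right side of (11) is then an affine bijection from $\varepsilon\in\mathbb R^N$ to $\mathcal M$. For large $\nu$, the implicit function theorem gives a bounded $\varepsilon$ with $c(x_N)=0$. Moreover,

$$y_N(\zeta_k)\to\varphi(\zeta_k)\gamma(\zeta_k)^{N-1}D(\zeta_k)b\ne0.\qquad\square$$

With one input, the flux cannot be cancelled. We instead send each of its components in the direction in which it decays faster.

**Theorem 2** A generic single-input Roesser system without delays has exactly $n_1n_2$ fixed modes. Put

$$\rho^*=\max_k\min(|\alpha_k|,|\beta_k|).$$

For such a system, every rate $\rho>\rho^*$ is achieved by a controller (2), and no quarter-plane causal controller achieves a rate below $\rho^*$. In particular, exponential stabilizability in either class is equivalent to $\rho^*<1$.

**Proof** The lower bound is Lemma 2. If $n_1=n_2=1$, there is generically one fixed mode. A constant gain that cancels the first or second row of $A$ gives rate $|\beta_1|$ or $|\alpha_1|$, by (4). In all other cases, assume the conclusions of Lemma 4(ii).

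*Step 1: reduction to rank one.* Let $P(z)$ be the transition matrix constructed so far, of rank $r\ge2$ over $\mathbb R(z)$. By the Smith form, its column space has a real polynomial basis $X(z)$ of full column rank at every complex point.

Choose nonzero $a_k\in\mathbb C^r$ with $\lambda_k^TX(\zeta_k)a_k=0$, respecting conjugation. Since the $\zeta_k$ are distinct, some real polynomial vector satisfies $a(\zeta_k)=a_k$. Lemma 8 annihilates $Xa$, which lowers the rank of $P$.

By (5), the rank never becomes zero. So we reach $P=x(z)p(z)$, with $x$ primitive, $p$ a polynomial row, and all $c_k(x)\ne0$. Take $x\rightsquigarrow\bar x$ and $\varphi$ from Lemma 7.

*Step 2: a family of branching trajectories.* Let $y$ be $n_1$-confined and placed on front $0$. Put $J=n+n_2+1$. For $\mu'\in\mathcal M$, define a trajectory $Y(\mu')$ that vanishes below row $J$ and to the left of column 1, as follows.

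- In rows $J,\dots,J+n_2-1$ and columns $i>n_1$, it is the horizontal lane of flux $\mu'$.
- In those rows, the inputs in columns $1,\dots,n_1$ produce the required values $x^h(n_1+1,j)$. This is possible by (R1).
- Above those rows, it is a vertical lane. By (6), the flux of this lane is $-\mu'$.

For $\theta\in\mathbb R^{n+1}$, consider the continuation of $y$ given by

$$E(y)+\sum_{l=0}^{n}\theta_l\,(\text{pulse shifted up by }l\text{ rows})+Y(\mu').\tag{12}$$

It is supported in columns $1,\dots,n_1$, in column $0$ up to row $n+n_2$, and in the horizontal branch. Let $Q_t$ be the exterior product of its states at these sites on front $t$. It is polynomial in $(y,\theta,\mu')$.

Call $y$ *good* if $Q_t(y,\cdot,\cdot)\not\equiv0$ for $0\le t<n$. If $y=w_{t_0}$, a suitable $\theta$ reproduces the free carrier on these fronts. So all $n_1$-confined signals near $w_{t_0}$ are good, by Lemma 5(i).

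For $t\ge n$, $Q_t$ depends on $y$ only through $\mu=c(y)$. It is not identically zero in $(\mu,\theta,\mu')$, for the following reasons.

- Let $t\le n+n_2$. The sites are in columns $0,\dots,n_1$. At $\mu'=0$, the term linear in $\theta_{t-n_2}$ is the product of $(0,v_{n_2})$ with the states of the vertical lane of flux $\mu$. The first lane state is an arbitrary vertical vector. The others generically have independent horizontal parts, by (R4). Since $n_2\ge2$, the product is nonzero for generic $\mu$.
- Let $t>n+n_2$. At $\theta=0$, the term of lowest degree in $\mu'$ is the product of the states of the vertical lane of flux $\mu$ with a subset of the front states of the horizontal lane of flux $\mu'$. This is a nonzero polynomial by (R4).

Hence the set

$$\mathcal E=\{\mu\in\mathcal M:\ Q_t(\mu,\cdot,\cdot)\equiv0\text{ for some }t\ge n\}$$

is a countable union of proper algebraic sets.

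*Step 3: avoiding $\mathcal E$.* Apply Lemma 6(ii) to $\bar x$, where $\psi$ has degree $N-1$ and has distinct roots in $\mathcal Z$ that are not roots of $\varphi$. These $\psi$ form a nonempty open set, and they all give the same number $T_1$ of steps.

Let $\mathcal R$ be the set of vectors $c(y)$ such that $y$ is good and $\bar x\rightsquigarrow y$ in $T_1$ steps. It is semialgebraic and invariant under nonzero real scaling. By (5) and Lemma 6(ii), its closure contains all the vectors

$$\left(\frac{\beta_k^{T_1}c_k(\bar x)}{\varphi(\zeta_k)\psi(\zeta_k)}\right)_k.$$

By interpolation at the distinct points $\zeta_k$, these fill an open subset of $\mathcal M$. By Lemma 1(ii), $\mathcal R$ has an interior point. We can therefore fix a good $y$ with $\bar x\rightsquigarrow y$ and $c(y)\notin\mathcal E$.

*Step 4: decay.* Set $\theta=0$. Set $\mu'_k=c_k(y)$ if $|\alpha_k|<|\beta_k|$, and $\mu'_k=0$ otherwise. Both branches of (12) are then $O((\rho^*)^t)$, so its fronts satisfy $\|y_t\|\le C(\rho^*)^t$.

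Fix any horizon $t_1$. No $Q_t(y,\cdot,\cdot)$ vanishes identically. Hence a small change of $(\theta,\mu')$ makes $Q_0,\dots,Q_{t_1-1}$ nonzero while keeping $\|y_{t_1}\|\le2C(\rho^*)^{t_1}$. By Remark 1, this trajectory is produced by gains.

The complete transition matrix is $g(z)y_{t_1}(z)p(z)$, reached after $T_0+t_1$ steps, where $g$, $p$ and $T_0$ do not depend on $t_1$. The signal $y_{t_1}$ has at most $n$ nonzero coefficients. So the norm of this matrix on $|z|=1$ is at most $C'(\rho^*)^{t_1}$, which is below $\rho^{T_0+t_1}$ for large $t_1$. Repeating the gains periodically gives rate $\rho$. $\square$

**Remark 2** Delayed states must be fed back in Theorem 1. If $d_h,d_v\ge1$ and the gain acts only on the current state of (1), the augmented closed-loop matrix has determinant $\pm\det A_d$. No such gain sequence gives exponential stability when $|\det A_d|\ge1$.

We now return to asynchronous switching. Let the plant switch with $t=i+j$ among finitely many subsystems with common dimensions and delays, and let consecutive switches be at least $\tau$ fronts apart. The controller learns each new subsystem after at most $\Delta$ fronts. It applies the periodic gain of the subsystem last reported.

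**Corollary 1** (i) If Theorem 1 applies to each subsystem, there are gains of a common period $T$ with the following property. For every $\Delta$ and every $\tau\ge\Delta+2T$, all trajectories vanish within $\Delta+4T$ fronts.

(ii) Suppose that Theorem 2 applies to each subsystem. If all of them have $\rho^*<1$, there are gains and constants $C_0,C_1$ such that $\tau\ge C_0+C_1\Delta$ implies exponential stability. Otherwise, for every $\tau$, no quarter-plane causal controller gives exponential stability for all admissible switching signals.

**Proof** For (i), any $2T$ consecutive matched steps contain a full period and annihilate the state. Such a stretch is completed within $\Delta+4T$ steps of any starting front.

For (ii), a matched stretch of length $L$ has norm at most $C\rho^L$, with $\rho<1$. A mismatched step has norm at most some $\Gamma\ge1$. An interval of length $L$ between switches therefore has norm at most $C(\Gamma/\rho)^\Delta\rho^L$. This is at most $\rho^{L/2}$ when $L\ge C_0+C_1\Delta$, for suitable constants. The converse follows by taking a constant switching signal. $\square$

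**Remark 3** In (i), $T$ is independent of $\Delta$, so the ratio of matched to mismatched time may be arbitrarily small. For fixed $\Delta$, stability in both parts survives sufficiently small norm-bounded uncertainties, since it follows from contraction over a fixed window. Unlike [12], we do not treat uncertainties of a prescribed size.

The construction of one period of the controller can be summarized as follows.

**Step 1** Compute the fixed modes of $(A,b)$.

**Step 2** Select a signal in the column space of the current transition matrix. Make its flux zero, by the second input if $m\ge2$ and by the choice of the signal if $m=1$.

**Step 3** Annihilate this signal by Lemmas 6–8. Return to Step 2 until the transition matrix is zero ($m\ge2$) or has rank one ($m=1$).

**Step 4** If $m=1$, compress the remaining signal and follow (12) until the required contraction is reached.

## 4. Numerical example

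Take $n_1=1$, $n_2=2$, no delays, and

$$A=\begin{bmatrix}0&0&0\\0&4&0\\-1/2&0&-4\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$

The fixed modes are $(0,4)$ and $(1/2,-4)$, with $\omega=(1,-1,0)^T$ and $(1,0,-1)^T$. Thus $\rho^*=1/2$. The value $\alpha_1=0$ violates (R2) but keeps the arithmetic short, so all claims are checked directly.

**No constant gain stabilizes the plant.** Suppose that $M=A+bK$ gives exponential stability. Then $(ZM)^t\to0$ uniformly on the torus, and hence on the closed bidisk by the maximum principle. So $\det(I-ZM)\ne0$ there, and

$$G(s)=M_{11}+sM_{12}(I-sM_{22})^{-1}M_{21}$$

maps the unit disk analytically into itself. By (4), $G(1/4)=0$ and $G(-1/4)=1/2$. The Schwarz–Pick lemma then gives $1/2\le8/17$, which is false.

**A periodic gain stabilizes it.** For $T\ge4$, take

$$K_0=[\,0\ \ {-4}\ \ 0\,],\quad K_1=[\,\tfrac14\ \ 0\ \ 2\,],\quad K_2=[\,\tfrac12\ \ 0\ \ 4\,],\quad K_3=\dots=K_{T-1}=[\,\tfrac12\ \ 0\ \ 0\,].$$

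After $K_0$, the first vertical component $x^v_1$ is zero. Put $g=-x^h/2-4x^v_2$ at that moment. The gains $K_1$ and $K_2$ successively produce

$$g\,(-z/2,\ -1/2,\ 1/2)^T\qquad\text{and}\qquad g\,(2z-z^2/4,\ -z/4,\ 0)^T.$$

The second signal is $g$ times a front of a horizontal lane, and each of $K_3,\dots,K_{T-1}$ multiplies it by $z/2$. After the next $K_0$, the polynomial $g$ has been replaced by $-z^2(z/2)^{T-3}g$.

The rate is therefore $2^{-(T-3)/T}$. It is below 1 already for $T=4$, and it tends to $\rho^*$ as $T\to\infty$.

Both conclusions persist on an open set of plants. Contraction over finitely many periods is an open condition. The fixed modes also vary continuously, since the $\beta_k$ are the simple eigenvalues of $A_{22}-b^vA_{12}/b^h$, so the Schwarz–Pick inequality remains violated.

## 5. Conclusion

Static state feedback that switches periodically with $i+j$ makes a generic Roesser plant with at least two inputs deadbeat, including plants with state delays when the delayed states are fed back. For a generic single-input plant without delays, it approaches the optimal quarter-plane causal decay rate. The proofs use high gains and give no bound on their size or on the robustness margin. Quantitative designs, nongeneric plants, and the single-input case with delays remain open.
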